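# Two Short Proofs for Approximating Edit Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar-Yossef, Jayram, Krauthgamer and Kumar (FOCS 2004) gave constant-size sketches and quasi-linear time algorithms for gap versions of edit distance. We derive their main theorems from two short arguments, neither of which needs their non-repetitiveness assumption.

First, we give a public-coin sketch of constant size that distinguishes distance at most $k$ from distance greater than $12k^2$. It runs in linear time over any fixed alphabet. A quadratic gap is already known from the embedding of Chakraborty, Goldenberg and Koucký, on which our sketch is based. What we add is an analysis by a single induction, with no hitting-time estimate and no Hamming sketching lemma.

Second, for strings of length $n$, we give deterministic $O(n\log n)$-time algorithms for the $k$ vs. $k^{3/2}$ gap problem and for $n^{1/3}$-approximation. They combine the wide diagonals of Kociumaka and Saha with binary search, and use no approximate pattern matching.

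## 1. Introduction

The *edit distance* $\mathrm{ED}(x,y)$ is the least number of insertions, deletions and substitutions that turn $x$ into $y$. In the *$k$ vs. $\ell$ gap problem*, two strings of length $n$ are promised to satisfy either $\mathrm{ED}(x,y)\le k$ or $\mathrm{ED}(x,y)>\ell$, and we must tell which.

Bar-Yossef, Jayram, Krauthgamer and Kumar [4] studied this problem for sketching algorithms and for quasi-linear time algorithms. In each model they proved one theorem for arbitrary strings and a stronger one for non-repetitive strings. We prove all four, using one argument per model. Our aim is simplicity, and we do not claim a new record for approximation.

### 1.1. Sketching algorithms

Theorem 2.2 of [4] gives a constant-size, quasi-linear time sketch for the $k$ vs. $13(kn)^{2/3}$ gap on binary strings, for $k<\sqrt n$. Theorem 2.5 of [4] gives a constant-size, polynomial-time sketch for the $k$ vs. $O(tk^2)$ gap on binary strings that are non-repetitive with a parameter $t\ge1$.

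**Results.** Theorem 2.1 below solves the $k$ vs. $12k^2$ gap for every $k$ and all strings over an alphabet $\Sigma$. The sketch has constant size and takes $O(|\Sigma|n)$ time. Since $k^2\le(kn)^{2/3}$ when $k\le\sqrt n$, and $k^2\le tk^2$, this contains both theorems. For alphabets of polynomial size and $k\geq 1$, a variant solves the $k$ vs. $24k^2$ gap in $O(n\log n)$ time.

**Techniques.** Each player embeds the input greedily, as a subsequence, in a shared random string whose letters carry biased random signs. The player outputs the product of the signs used. The correlation between the two outputs obeys a recurrence with the same three cases as the dynamic program for longest common subsequence. Comparing the two recurrences bounds the correlation from both sides.

### 1.2. Quasi-linear time algorithms

Theorem 3.6 of [4] solves the $k$ vs. $k^{7/4}$ gap in quasi-linear time, which gives an $n^{3/7}$-approximation. For non-repetitive strings, Theorem 3.7 of [4] improves these to $k^{3/2}$ and $n^{1/3}$.

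**Results.** Theorem 3.5 below attains $k^{3/2}$ and $n^{1/3}$ for all strings, deterministically, in $O(n\log n)$ time.

**Techniques.** We run the furthest-reaching-point algorithm of Landau and Vishkin [13] on bands of $w$ diagonals. This saves a factor $w$ in table size and loses a factor $O(w)$ in accuracy. Each table entry is found by binary search in presorted blocks of suffixes. This replaces the pattern matching algorithm of Cole and Hariharan [8], on which the $n^{3/7}$ bound of [4] depends.

### 1.3. Related work

The shortest route we know to the sketching theorems uses the random-walk embedding of Chakraborty, Goldenberg and Koucký [7]. It has three parts:

1. A comparison with hitting times shows that the embedding expands distances at most quadratically, with constant probability.
2. A separate argument shows that it does not contract them by much.
3. The Hamming sketch of Kushilevitz, Ostrovsky and Rabani [12] is applied to the result.

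Jin, Nelson and Wu [10, Appendix A] simplified the first part.

Our construction is not independent of these. The greedy scan is a form of the walk of [7], and the product of signs is the parity test of [12]. Tracking the remaining distance along such a walk is also an existing idea; see Saha [16] and Kociumaka and Saha [11]. The exponential in our lower bound is the familiar one from gambler's ruin. Our contribution is to analyze the final output bit directly, so that Lemma 2.2 replaces all three parts. McCauley [14] earlier merged the walk and bit sampling into one hash function. His guaranteed collision probability for close strings is exponentially small in $k$, so it does not give a constant-size sketch.

For running time, Batu, Ergün and Sahinalp [5] obtained the factor $n^{1/3+o(1)}$ through locally consistent parsing. Much better factors are known in time $n^{1+\varepsilon}$ or $n^{1+o(1)}$, with considerably longer proofs [1, 2, 3]. A recent preprint announces a $(1+\varepsilon)$-approximation [15].

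The closest work to Section 3 is [11], from which we take the idea of running Landau–Vishkin on wide diagonals. Jumping by the longest match in a window appears there and in [6]. The algorithm of [11] is designed for sublinear time, and its time bound has an additive $k^2$ term, which is superlinear for $k\gg\sqrt n$. We observe that reading and sorting the input reduces this term to $k^2/w$ and removes the need for sampling and periodicity arguments.

### 1.4. Preliminaries

We use a RAM with $O(\log n)$-bit words, in which each letter fits in a word. The parameter $k$ is an integer with $0\le k\le n$. The empty string is $\epsilon$, and $0^0=1$. A *$\rho$-approximation* is a number between $\mathrm{ED}(x,y)$ and $\rho\cdot\mathrm{ED}(x,y)$.

**Insertions and deletions.** Let $\mathrm{ID}(x,y)=|x|+|y|-2\,\mathrm{LCS}(x,y)$ be the distance when substitutions are forbidden. Here LCS is the length of a longest common subsequence. We have $\mathrm{ED}\le\mathrm{ID}\le2\,\mathrm{ED}$, and the textbook recurrence gives the following for letters $a\ne b$:

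- **(I1)** $\mathrm{ID}(x,\epsilon)=\mathrm{ID}(\epsilon,x)=|x|$.
- **(I2)** $\mathrm{ID}(ax,ay)=\mathrm{ID}(x,y)$.
- **(I3)** If $\mathrm{ID}(ax,by)=\delta$, then both $\mathrm{ID}(x,by)$ and $\mathrm{ID}(ax,y)$ lie in $[\delta-1,\delta+1]$, and at least one equals $\delta-1$.

In (I3), the range follows from the triangle inequality. The equality holds because a common subsequence cannot use both first letters.

**The sketching model.** Alice holds $x$ and Bob holds $y$. Using shared randomness, each sends one message, the *sketch*, to a referee. The referee must answer correctly with probability at least $2/3$. Drawing a uniform integer from a range of polynomial size counts as one operation.

## 2. Sketching algorithms for edit distance

**Overview.** We define a random sign $h(x)$ for each string $x$. The signs of close strings are noticeably correlated, and those of distant strings are less so. The sketch is a constant number of independent signs.

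### 2.1. Sketching algorithm for arbitrary strings

**Theorem 2.1.** *For every $k$, the $k$ vs. $12k^2$ gap problem on $\Sigma^n$ has a sketching algorithm with sketches of $O(1)$ bits and running time $O(|\Sigma|n)$.*

*Proof.* Put
$$M=2k(k+1),\qquad \lambda=\frac{k}{k+1},\qquad q=\frac{2\lambda}{1+\lambda^2}=\frac{M}{M+1}.$$
Note that $0\le\lambda\le q<1$.

The shared randomness consists of uniform letters $c_1,c_2,\ldots\in\Sigma$ and signs $\sigma_1,\sigma_2,\ldots\in\{-1,1\}$ of mean $q$, all independent. A player scans the input as follows:

> At step $t=1,2,\ldots$, if the first remaining letter is $c_t$, erase it and collect $\sigma_t$. When no letters remain, output the product of the collected signs.

Call the output $h(x)$, and let $K(x,y)=\mathbb E[h(x)h(y)]$. Lemma 2.2 below shows that $\lambda^{\mathrm{ID}(x,y)}\le K(x,y)\le q^{\mathrm{ID}(x,y)}$.

If $\mathrm{ED}(x,y)\le k$, then $K(x,y)\ge\lambda^{2k}\ge e^{-2}$. If $\mathrm{ED}(x,y)>12k^2\ge3M$, then $K(x,y)\le1/8$. Indeed, $q^M=(1+1/M)^{-M}\le1/2$ when $k\ge1$, and $q=0$ when $k=0$.

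Each player sends $m$ independent copies of the sign. The referee averages the $m$ products and answers "close" if the average exceeds the midpoint of $1/8$ and $e^{-2}$. Since $1/8<e^{-2}$, Chebyshev's inequality bounds the error by $1/6$ for a suitable absolute constant $m$.

A scan takes $|\Sigma|n$ steps in expectation. A player who has used $12m|\Sigma|n$ steps in total stops and sends arbitrary signs. By Markov's inequality this adds at most $1/12$ per player to the error. ∎

**Lemma 2.2.** *For strings $x,y$ of any lengths,*
$$\lambda^{\mathrm{ID}(x,y)}\le K(x,y)\le q^{\mathrm{ID}(x,y)}.$$

*Proof.* For letters $a\ne b$, we have
$$
\begin{aligned}
K(x,\epsilon)=K(\epsilon,x)&=q^{|x|}, &&(1)\\
K(ax,ay)&=K(x,y), &&(2)\\
K(ax,by)&=\tfrac q2\bigl(K(x,by)+K(ax,y)\bigr). &&(3)
\end{aligned}
$$
Equation (1) holds because the steps at which signs are collected depend only on the letters $c_t$. For the others, consider the first step at which either scan erases a letter. The randomness after that step is a fresh copy of the whole sequence. In (2), both scans collect the same sign, which cancels. In (3), exactly one scan moves, each with probability $1/2$, and it collects an independent sign of mean $q$.

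Now induct on the total length of the two strings. Case (1) follows from (I1) and $\lambda\le q$. Case (2) follows from (I2). In case (3), let $\delta=\mathrm{ID}(ax,by)$. By (I3) and the induction hypothesis,
$$\lambda^\delta=\tfrac q2\bigl(\lambda^{\delta-1}+\lambda^{\delta+1}\bigr)\le K(ax,by)\le\tfrac q2\bigl(q^{\delta-1}+q^{\delta-1}\bigr)=q^\delta.\qquad∎$$

This completes the proof of both sketching theorems of [4].

### 2.2. Sketching algorithm for large alphabets

The next variant is needed only to remove the factor $|\Sigma|$ from the running time.

**Theorem 2.3.** *For $k\ge1$ and $\Sigma\subseteq\{0,1\}^{O(\log n)}$, the $k$ vs. $24k^2$ gap problem has a sketching algorithm with sketches of $O(1)$ bits and running time $O(n\log n)$.*

*Proof.* At step $t$, erase the first remaining letter $a$ if $\langle a,u_t\rangle\equiv v_t\pmod 2$, where $u_t$ is a uniform bit vector and $v_t$ is a uniform bit. These events have probability $1/2$ and are pairwise independent over the letters $a$. So a scan takes $2n$ steps in expectation, (1) and (2) still hold, and (3) becomes
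$$K(ax,by)=\tfrac13\bigl(qK(x,by)+qK(ax,y)+K(x,y)\bigr).$$

Removing both first letters lowers the LCS by at most one, so $\mathrm{ID}(x,y)\le\mathrm{ID}(ax,by)$. The same induction therefore gives $K\ge\lambda^{\mathrm{ID}}$.

Each of the three pairs on the right has edit distance at least $\mathrm{ED}(ax,by)-1$, and $\mathrm{ED}(ax,ay)\le\mathrm{ED}(x,y)$. Induction therefore also gives $K\le\mu^{\mathrm{ED}}$, where $\mu=(1+2q)/3\ge q$.

Finally, $1/\mu\ge1+1/(2M)$, so $\mu^{24k^2}\le\mu^{6M}\le1/8$. We finish as in Theorem 2.1. ∎

## 3. Algorithms for approximating the edit distance

**Overview.** An alignment matches position $i$ of $x$ to position $i+s$ of $y$ for a slowly changing *shift* $s$. We group the shifts into *bands* of $w$ consecutive values. For each band, we record how far along $x$ we can get in $r$ jumps. One jump gets past one edit of the best alignment, and one jump can be simulated by $O(w)$ edits.

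Positions are numbered from $0$. We write $x[i..j)$ for the part of $x$ at positions in $[i,j)\cap[0,n)$, and $x[i..]$ for $x[i..n)$. The length of the longest common prefix of two strings is denoted $\mathrm{lcp}$.

Fix integers $k,w\ge1$. For integers $i\ge0$ and $d$, define the window
$$W(i,d)=\bigl\{\,j\in[0,n):\ \lfloor j/w\rfloor-\lfloor i/w\rfloor\in\{d,d+1\}\,\bigr\}.$$
It contains every position $i+s\in[0,n)$ with $\lfloor s/w\rfloor=d$. Each of its members $j$ satisfies $|j-(i+dw)|\le2w-1$. Let
$$\mathrm{jump}(i,d)=i+1+\max_{j\in W(i,d)}\mathrm{lcp}(x[i..],y[j..]),$$
where an empty maximum is $0$, and let $\mathrm{jump}(-\infty,d)=-\infty$.

Set $F_0(0)=0$. For $r=1,\dots,k+1$ and $|d|\le\lceil k/w\rceil$, compute
$$F_r(d)=\mathrm{jump}\bigl(\max\{F_{r-1}(d-1),\,F_{r-1}(d),\,F_{r-1}(d+1)\},\ d\bigr).$$
All other entries are $-\infty$. Let $R$ be the first $r$ with $F_r(0)>n$, or $\infty$ if there is none.

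**Lemma 3.1.** $\mathrm{ED}(x,y)\le5wR$.

*Proof.* For integers $i,j$, let $G(i,j)=\mathrm{ED}(x[0..i),y[0..j))$. Changing one argument by one changes $G$ by at most one. We show by induction on $r$ that every finite entry $f=F_r(d)$ satisfies $G(f,f+dw)\le5wr$. This is clear for $r=0$.

Let $f=\mathrm{jump}(i,d)$, where $i=F_{r-1}(d')$ and $|d'-d|\le1$. Let $j$ attain the maximum in this jump, with common prefix length $\ell=f-i-1$. If the window is empty, take $j=i+dw$ and $\ell=0$. Follow the points
$$(i,\,i+d'w)\to(i,\,i+dw)\to(i,\,j)\to(i+\ell,\,j+\ell)\to(i+\ell,\,i+\ell+dw)\to(f,\,f+dw).$$
The five moves increase $G$ by at most $w$, $2w-1$, $0$, $2w-1$ and $2$, respectively. These add up to $5w$, which completes the induction.

If $R$ is finite, then $f=F_R(0)>n$, so $\mathrm{ED}(x,y)=G(f,f)\le5wR$. ∎

**Lemma 3.2.** *If $\mathrm{ED}(x,y)=e\le k$, then $R\le e+1$.*

*Proof.* An optimal alignment gives factorizations
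$$x=u_0a_1u_1\cdots a_eu_e,\qquad y=u_0b_1u_1\cdots b_eu_e,$$
in which every $a_r$ and $b_r$ has length at most one. Say that $u_r$ occupies $[p_r,p'_r)$ in $x$ and starts at $p_r+s_r$ in $y$. Then $s_0=s_e=0$ and $|s_r-s_{r-1}|\le1$. Hence the bands $d_r=\lfloor s_r/w\rfloor$ satisfy $|d_r|\le\lceil k/w\rceil$ and $|d_r-d_{r-1}|\le1$.

We show by induction that $F_{r+1}(d_r)>p'_r$. This entry equals $\mathrm{jump}(i,d_r)$ for some $i\ge p_r$. Indeed, $i=0=p_0$ when $r=0$, and otherwise $i\ge F_r(d_{r-1})\ge p'_{r-1}+1\ge p_r$.

If $i\ge p'_r$, we are done, because every jump advances. Otherwise $x[i..p'_r)$ occurs in $y$ at position $i+s_r\in W(i,d_r)$, so the jump again passes $p'_r$.

Taking $r=e$ gives $F_{e+1}(0)>n$. ∎

To compute jumps we use one textbook fact, obtained from suffix trees and lowest common ancestors [9, 13]. After deterministic $O(n\log n)$-time preprocessing, the lcp of any two suffixes of $x$ or $y$ can be found in $O(1)$ time. Looking at the next letter then compares the two suffixes lexicographically in $O(1)$ time.

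**Lemma 3.3.** *After $O(n\log n)$ preprocessing, each jump can be computed in $O(\log n)$ time.*

*Proof.* Group the positions $j$ of $y$ into blocks according to $\lfloor j/w\rfloor$, and sort the suffixes $y[j..]$ within each block. A window is a union of at most two blocks. In each of them, locate $x[i..]$ by binary search. In a sorted list, the longest common prefix with a given string is attained next to the place where that string would be inserted. So at most four candidates need to be checked. ∎

**Theorem 3.4.** *Given $x,y$ of length $n$ and integers $1\le k,w\le n$, a deterministic algorithm computes in time $O((n+k^2/w)\log n)$ a value $U\ge\mathrm{ED}(x,y)$, possibly infinite, such that $U\le10w\cdot\mathrm{ED}(x,y)$ whenever $\mathrm{ED}(x,y)\le k$.*

*Proof.* Output $0$ if $x=y$, and $5wR$ otherwise. The two bounds follow from Lemmas 3.1 and 3.2, since $e+1\le2e$ for $e\ge1$. The table has $O(k+k^2/w)$ entries, so Lemma 3.3 gives the running time. ∎

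**Theorem 3.5.** *For arbitrary strings of length $n$, each of the following can be done deterministically in $O(n\log n)$ time:*

*(a) solving the $k$ vs. $k^{3/2}$ gap problem, for any $k$;*

*(b) computing an $n^{1/3}$-approximation of the edit distance.*

*Proof.* (a) If $k^{3/2}\ge n$, answer "close", since the distance never exceeds $n$. If $k<100$, the usual dynamic program restricted to $2k+1$ diagonals decides whether $\mathrm{ED}(x,y)\le k$ in $O(n)$ time [17]. Otherwise apply Theorem 3.4 with $w=\lfloor\sqrt k/10\rfloor$, and answer "close" exactly when $U\le k^{3/2}$. This is correct because $10wk\le k^{3/2}$. The time bound holds because $k^2/w=O(k^{3/2})=O(n)$.

(b) If $n<1000$, compute the distance exactly. Otherwise take $k=\lceil n^{2/3}\rceil$ and $w=\lfloor n^{1/3}/10\rfloor$, so that $k^2/w=O(n)$. Output $\min\{U,n\}$, which is at least $\mathrm{ED}(x,y)$. If $\mathrm{ED}(x,y)\le k$, then $U\le n^{1/3}\,\mathrm{ED}(x,y)$. If not, then $n\le n^{1/3}\,\mathrm{ED}(x,y)$. ∎

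Since $k^{3/2}\le k^{7/4}$ and $n^{1/3}\le n^{3/7}$, this contains Theorems 3.6 and 3.7 of [4], together with both of their approximation bounds.

## 4. Discussion

Lemma 2.2 shows where the quadratic gap comes from. The identity $q=2\lambda/(1+\lambda^2)$ makes the lower bound survive the induction, and it forces $1-q=\Theta((1-\lambda)^2)$. The lower bound therefore decays on the scale $k$, and the upper bound on the scale $k^2$.

The two arguments use little outside material. Section 2 needs only the LCS recurrence and the inequalities of Markov and Chebyshev. Section 3 needs only the standard dynamic program and constant-time lcp queries. We bypass the general reduction from edit distance to edit pattern matching [4, Theorem 3.4], and do not reprove it.

## References

[1] A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *Proc. FOCS*, 2010.

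[2] A. Andoni and N. S. Nosatzki. Edit distance in near-linear time: it's a constant factor. In *Proc. FOCS*, 2020. arXiv:2005.07678.

[3] A. Andoni and K. Onak. Approximating edit distance in near-linear time. *SIAM Journal on Computing*, 41(6), 2012. arXiv:1109.5635.

[4] Z. Bar-Yossef, T. S. Jayram, R. Krauthgamer, and R. Kumar. Approximating edit distance efficiently. In *Proc. FOCS*, 2004.

[5] T. Batu, F. Ergün, and S. C. Sahinalp. Oblivious string embeddings and edit distance approximations. In *Proc. SODA*, pages 792–801, 2006.

[6] J. Brakensiek, M. Charikar, and A. Rubinstein. A simple sublinear algorithm for gap edit distance. arXiv:2007.14368, 2020.

[7] D. Chakraborty, E. Goldenberg, and M. Koucký. Streaming algorithms for embedding and computing edit distance in the low distance regime. In *Proc. STOC*, 2016.

[8] R. Cole and R. Hariharan. Approximate string matching: A simpler faster algorithm. *SIAM Journal on Computing*, 31(6):1761–1782, 2002.

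[9] D. Gusfield. *Algorithms on Strings, Trees, and Sequences*. Cambridge University Press, 1997.

[10] C. Jin, J. Nelson, and K. Wu. An improved sketching algorithm for edit distance. In *Proc. STACS*, 2021. arXiv:2010.13170.

[11] T. Kociumaka and B. Saha. Sublinear-time algorithms for computing & embedding gap edit distance. In *Proc. FOCS*, 2020. arXiv:2007.12762.

[12] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 30(2):457–474, 2000.

[13] G. M. Landau and U. Vishkin. Fast string matching with $k$ differences. *Journal of Computer and System Sciences*, 37(1):63–78, 1988.

[14] S. McCauley. Approximate similarity search under edit distance using locality-sensitive hashing. In *Proc. ICDT*, 2021. arXiv:1907.01600.

[15] OpenAI. An almost-linear approximation scheme for edit distance. Preprint, github.com/openai/math, 2026.

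[16] B. Saha. The Dyck language edit distance problem in near-linear time. In *Proc. FOCS*, 2014. Preliminary version: arXiv:1311.2557.

[17] E. Ukkonen. Algorithms for approximate string matching. *Information and Control*, 64:100–118, 1985.
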